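# A short proof of convexity for stochastic optimal control problems with an expectation constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal control of a stochastic differential equation with one expectation constraint on the final state, the controls being adapted to the Brownian filtration. Pfeiffer proved that the value function is convex in the level of the constraint when the coefficients, the cost and the constraint function are Lipschitz in the state, with linear growth. We give a shorter proof, in which his time shift of the controls is replaced by Bessel's inequality. The proof extends to lower semi-continuous constraint functions, and thus to probability constraints on open sets. An example with degenerate diffusion shows that convexity can fail for closed sets.

**Keywords** Stochastic optimal control, expectation and probability constraints, convexity, mixing sequences of events.

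**AMS subject classification** 90C15, 93E20.

## 1 Introduction

**Setting** Let $T>0$, let $W$ be a $d$-dimensional Brownian motion, and let $U\subset\mathbb R^m$ be non-empty and compact. For $0\le t\le s\le T$, let $\mathcal F_{t,s}$ be the $\sigma$-algebra generated by $(W_r-W_t)_{r\in[t,s]}$ and the null sets. A *control* is a $U$-valued process on $[t,T]$ which is progressively measurable for $(\mathcal F_{t,s})_s$. The set of controls is denoted by $\mathcal U_t$. For $x\in\mathbb R^n$ and $u\in\mathcal U_t$, the state $X^{t,x,u}$ solves

$$
\mathrm dX_s=f(X_s,u_s)\,\mathrm ds+\sigma(X_s,u_s)\,\mathrm dW_s \tag{1.1}
$$

on $[t,T]$, with $X_t=x$. Given a cost $\phi$ and a constraint function $g$, the value function is

$$
V_t(x,z):=\inf\Big\{\mathbb E\big[\phi(X_T^{t,x,u})\big]\ :\ u\in\mathcal U_t,\ \ \mathbb E\big[g(X_T^{t,x,u})\big]\ge z\Big\}, \tag{1.2}
$$

with $\inf\emptyset=+\infty$. Our subject is the main continuous-time result of Pfeiffer's report [6, Theorem 22]: for Lipschitz data with linear growth, $V_t(x,\cdot)$ is convex. No convexity is required of $U$, $\phi$ or $g$.

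**Context** If a coin independent of $W$ were available at time $t$, one could toss it to choose between two controls, and convexity would be immediate. In the weak formulation, the set of admissible laws is convex for this reason; see Pfeiffer, Tan and Zhou [8]. Density results, such as those of Beiglböck and Lacker [1], relate randomized and adapted controls. For stochastic target problems, convexity in the threshold was obtained by PDE arguments in [3]. Bouchard, Elie and Réveillac [2, Proposition 3.2] gave a probabilistic counterpart for backward equations.

The closest works, and the most direct proofs known to us, are [6] and Pfeiffer's later result on reachable laws [7, Lemma 8]. There, the coin is read from $W$ on $[t,t+\varepsilon]$, and both controls are delayed by $\varepsilon$ to make them independent of it. The law of the delayed system is identified through time homogeneity. Two errors are then estimated, one for the displaced initial state and one for the shortened horizon.

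We keep two ideas of [6]: reading the coin from an early Brownian increment, and biasing it slightly to restore feasibility. The simplification is that the coin need not be independent of the controls, so nothing has to be delayed. Among infinitely many independent coins, almost all are nearly uncorrelated with any given square-integrable variable. This classical Hilbert space fact belongs to Rényi's theory of mixing sequences of events [9].

Section 2 contains the proof. Section 3, which is not needed for it, addresses the question on probability constraints raised in [6, Remark 23].

## 2 Convexity of the value function

### 2.1 Assumptions and stability

The following assumption is that of [6, Assumption 21], with measurability made explicit.

**Assumption 1.** *The maps $f:\mathbb R^n\times U\to\mathbb R^n$, $\sigma:\mathbb R^n\times U\to\mathbb R^{n\times d}$ and $\phi,g:\mathbb R^n\to\mathbb R$ are Borel. For some $L>0$, all $x,y\in\mathbb R^n$ and all $a\in U$,*

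$$
\begin{aligned}
&|f(x,a)|+|\sigma(x,a)|+|\phi(x)|+|g(x)|\le L(1+|x|),\\
&|f(x,a)-f(y,a)|+|\sigma(x,a)-\sigma(y,a)|+|\phi(x)-\phi(y)|\le L|x-y|.
\end{aligned}
$$

By Itô's existence theorem [5, Section 2.5], the state is then a well-defined continuous adapted process, and $\mathbb E[\sup_s|X^{t,x,u}_s|^2]$ is bounded uniformly in $u$. In particular, $V_t(x,z)>-\infty$.

We write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$. We only need the textbook stability estimate: if $X$ and $X'$ are solutions of (1.1) on $[a,b]\subset[t,T]$, bounded in $L^2$ and driven by the *same* control, then

$$
\|X_b-X'_b\|\le C\,\|X_a-X'_a\|, \tag{2.1}
$$

where $C$ depends only on $L$ and $T$. Indeed, by the Cauchy–Schwarz inequality and Itô's isometry, $\delta(s):=\|X_s-X'_s\|^2$ satisfies $\delta(s)\le3\delta(a)+3(T+1)L^2\int_a^s\delta(r)\,\mathrm dr$, and Gronwall's lemma applies.

### 2.2 The theorem

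To mix two controls $u$ and $v$, we start with $v$ and, at an early time, either continue with $v$ or switch to $u$.

**Theorem 2.** *Let Assumption 1 hold and let $g$ be Lipschitz. Then, for all $t\in[0,T]$ and $x\in\mathbb R^n$, the function $z\mapsto V_t(x,z)$ is convex on $\mathbb R$.*

*Proof.* The function $V_T(x,\cdot)$ equals $\phi(x)$ on $(-\infty,g(x)]$ and $+\infty$ elsewhere, so we may assume that $t<T$. Let $u,v\in\mathcal U_t$, with states $X$ and $Y$ starting from $x$, and let $p\in(0,1)$.

Set $t_k=t+2^{-k}(T-t)$. Let $A_k$ be the event that $W^1_{t_k}-W^1_{t_{k+1}}$ lies below its $p$-quantile, where $W^1$ is the first coordinate of $W$. These events are independent, they have probability $p$, and $A_k\in\mathcal F_{t,t_k}$. Define $u^k\in\mathcal U_t$ by

$$
u^k_s=\begin{cases}u_s&\text{if } s>t_k \text{ and } A_k \text{ occurs},\\ v_s&\text{otherwise},\end{cases}
$$

and let $X^k=X^{t,x,u^k}$.

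(a) On $[t_k,T]$, the process $\hat X^k:=\mathbf 1_{A_k}X+\mathbf 1_{A_k^c}Y$ solves (1.1) with the control $u^k$, because $\mathcal F_{t,t_k}$-measurable indicators can be moved inside integrals starting at $t_k$. Moreover, $X^k_{t_k}=Y_{t_k}$, since $u^k=v$ on $[t,t_k]$. Hence, by (2.1),

$$
\|X^k_T-\hat X^k_T\|\le C\,\|X_{t_k}-Y_{t_k}\|\longrightarrow0 .
$$

The limit holds by dominated convergence, as $X$ and $Y$ are continuous and both start from $x$.

(b) Let $\psi:\mathbb R^n\to\mathbb R$ be Lipschitz. Then

$$
\mathbb E[\psi(\hat X^k_T)]=p\,\mathbb E[\psi(X_T)]+(1-p)\,\mathbb E[\psi(Y_T)]+\mathbb E\big[(\mathbf 1_{A_k}-p)\big(\psi(X_T)-\psi(Y_T)\big)\big].
$$

The variables $\mathbf 1_{A_k}-p$ are orthogonal in $L^2$ and have the same norm, and $\psi(X_T)-\psi(Y_T)$ is a fixed element of $L^2$. By Bessel's inequality, the last term tends to $0$. With (a), this gives

$$
\mathbb E[\psi(X^k_T)]\longrightarrow p\,\mathbb E[\psi(X_T)]+(1-p)\,\mathbb E[\psi(Y_T)]. \tag{2.2}
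$$

(c) Let $z=\theta z_1+(1-\theta)z_2$, with $z_1<z_2$ and $\theta\in(0,1)$. We may assume that both $z_1$ and $z_2$ admit feasible controls. Take $u$ feasible for $z_1$, $v$ feasible for $z_2$, and $p\in(0,\theta)$. By (2.2),

$$
\lim_k\mathbb E[g(X^k_T)]\ge pz_1+(1-p)z_2>z,
$$

so $u^k$ is feasible for $z$ when $k$ is large. Applying (2.2) to $\phi$, we obtain

$$
V_t(x,z)\le p\,\mathbb E[\phi(X_T)]+(1-p)\,\mathbb E[\phi(Y_T)].
$$

Letting $p\uparrow\theta$ and taking the infimum over $u$ and $v$ yields $V_t(x,z)\le\theta V_t(x,z_1)+(1-\theta)V_t(x,z_2)$. □

**Remark 3.**

1. The proof never compares the system with a copy started at another time. It therefore applies unchanged when $f$ and $\sigma$ are random and time-dependent, provided that they are progressively measurable and satisfy the bounds of Assumption 1 with a deterministic $L$.
2. The delay construction of [6, 7] approximates the mixture at the rate $\sqrt\varepsilon$. We obtain no rate in (2.2), and the theorem does not require one.

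## 3 Probability constraints

Whether convexity persists for $g=\mathbf 1_{\mathbb R_+}\circ h$, that is, for the constraint $\mathbb P[h(X_T)\ge0]\ge z$, was left open in [6, Remark 23]. For continuous $h$, we show that it does if the inequality $h\ge0$ is replaced by $h>0$, and that it can fail otherwise.

### 3.1 Open sets

**Corollary 4.** *Let Assumption 1 hold, and let $t\in[0,T]$ and $x\in\mathbb R^n$. Then $V_t(x,\cdot)$ is convex in each of the following cases:*

1. *$g$ is lower semi-continuous, for instance the indicator function of an open set;*
2. *$g=\mathbf 1_K$, where $K$ is closed and $\mathbb P[X^{t,x,u}_T\in\partial K]=0$ for all $u\in\mathcal U_t$.*

*Proof.* In the first case, set $g_j(y)=\inf_{y'}\{g(y')+j|y-y'|\}$ for integers $j\ge L$. These functions are Lipschitz, satisfy $-L(1+|y|)\le g_j(y)\le g(y)$, and increase to $g$ by lower semi-continuity. Applying (2.2) to $g_j$ and letting $j\to\infty$, we obtain by monotone convergence

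$$
\liminf_k\mathbb E[g(X^k_T)]\ge p\,\mathbb E[g(X_T)]+(1-p)\,\mathbb E[g(Y_T)].
$$

This is all that step (c) requires of $g$.

In the second case, replacing $K$ by its interior does not change problem (1.2), and the first case applies. □

The second case covers the continuous-time problem behind the numerical experiments of [6, Section 6], where $\mathrm dX_s=u_s\,\mathrm ds+\mathrm dW_s$, $U=[0,1]$, and the constraint is $\mathbb P[X_T\ge0]\ge z$. The running cost can be included as a second state variable, and Girsanov's theorem gives $\mathbb P[X_T=0]=0$ for every control when $t<T$.

### 3.2 Closed sets

The switch in the proof of Theorem 2 perturbs the final state slightly. In the next example, this perturbation cannot be avoided and is enough to miss the target.

**Proposition 5.** *Let $n=2$, $m=d=1$, $T=1$, $U=[-1,1]$, and*

$$
f(x,a)=(a,0)^\top,\qquad \sigma(x,a)=(0,1)^\top,\qquad \phi(x)=\max(x_1,0).
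$$

*Let $g=\mathbf 1_{\mathbb R_+}\circ h$, where $h(x)=\max\big(x_1-1,\ \min(-x_1-1,\,x_2)\big)$. Then Assumption 1 holds and $h$ is Lipschitz, but $V_0(0,\cdot)$ is not convex.*

*Proof.* The regularity statements are clear. The state is $X_s=(\xi_s,W_s)$, with $\xi_s=\int_0^su_r\,\mathrm dr$. Since $|\xi_1|\le1$,

$$
\{h(X_1)\ge0\}=\{\xi_1=1\}\cup\{\xi_1=-1,\ W_1\ge0\}. \tag{3.1}
$$

The constant controls $-1$ and $1$ show that $V_0(0,\frac12)\le0$ and $V_0(0,1)\le1$.

Let $u$ be feasible for the level $\frac34$. By (3.1), $\mathbb P[\xi_1=1]\ge\frac14$. The variable $\ell:=\limsup_k k\,\xi_{1/k}$ is measurable for $\bigcap_{s>0}\mathcal F_{0,s}$. This $\sigma$-algebra is trivial by Blumenthal's zero-one law [4, Section 2.7], so $\ell$ is almost surely constant.

On the event $\{\xi_1=\pm1\}$, the bound $|u|\le1$ forces $\xi_s=\pm s$ for all $s$, so that $\ell=\pm1$. Thus $\ell=1$ almost surely, and $\mathbb P[\xi_1=-1]=0$. By (3.1) again,

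$$
\mathbb E[\phi(X_1)]\ge\mathbb P[\xi_1=1]=\mathbb P[h(X_1)\ge0]\ge\tfrac34 .
$$

Therefore $V_0(0,\frac34)\ge\frac34>\frac12\big(V_0(0,\frac12)+V_0(0,1)\big)$. □

**Conclusion** Theorem 2 rests on the stability estimate (2.1) and on Bessel's inequality. Its Lipschitz hypothesis on $g$ can be weakened to lower semi-continuity, but not to upper semi-continuity. The diffusion in Proposition 5 is degenerate, and we have not studied general closed sets under a uniform ellipticity assumption.

## References

[1] M. Beiglböck and D. Lacker. Denseness of adapted processes among causal couplings. arXiv:1805.03185, 2018.

[2] B. Bouchard, R. Elie, and A. Réveillac. BSDEs with weak terminal condition. arXiv:1210.5364, 2012.

[3] B. Bouchard, R. Elie, and N. Touzi. Stochastic target problems with controlled loss. *SIAM J. Control Optim.*, 48(5):3123–3150, 2010.

[4] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus.* Second edition. Springer, 1991.

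[5] N. V. Krylov. *Controlled Diffusion Processes.* Springer, 1980.

[6] L. Pfeiffer. Two approaches to constrained stochastic optimal control problems. SFB-Report No. 2015-007, Graz, May 2015.

[7] L. Pfeiffer. Optimality conditions in variational form for non-linear constrained stochastic control problems. arXiv:1802.03965, 2018.

[8] L. Pfeiffer, X. Tan, and Y. Zhou. Duality and approximation of stochastic optimal control problems under expectation constraints. arXiv:2007.00561, 2020.

[9] A. Rényi. On mixing sequences of sets. *Acta Math. Acad. Sci. Hung.*, 9:215–228, 1958.
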